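# Optimal phase-2 sample size for weighted treatment effects with categorical confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-phase study records treatment, outcome, and inexpensive covariates for a cohort of size $n$, and measures a costly confounder on a subsample. First-order efficiency theory suggests that a small subsample suffices when the costly covariate adds little information. It cannot say how small, because its variance penalty vanishes in that case and the investigator must still establish that the case holds.

We determine the required phase-2 sample size, up to constants, over all sequential and outcome-dependent designs. We consider propensity-score-weighted average treatment effects whose weight is twice continuously differentiable and positive at $1/2$. We assume overlap, a bounded outcome, $K$ strata of inexpensive covariates, and a costly covariate with a fixed number of levels. Let $r$ be the within-stratum variation in treatment and outcome that this covariate explains. Let the accuracy $\varepsilon$ be small but at least a constant multiple of $n^{-1/2}+K/n$. Among procedures that achieve this accuracy under every law in the model, the best worst-case expected number of measurements at strength at most $r$ is of order

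$$
\frac{r+\varepsilon}{\varepsilon^2}\,\log\left(e+\min\left\{\frac1{r+\varepsilon},\frac{K\varepsilon^2}{(r+\varepsilon)^2}\right\}\right).
$$

One procedure attains this order without knowing $r$. In particular, if $K\le\sqrt n$ and $r=0$, order $\sqrt n\log(e+K)$ measurements give the root-$n$ accuracy of the full cohort. Prespecified Poisson sampling needs at least order $\sqrt{nK}$, and every design needs order $n$ if the outcome is not recorded at phase 1.

## 1 Introduction

Large observational databases often lack a confounder that can be recovered only by an assay or a chart review. Two-phase sampling addresses this by measuring the missing variable on part of the cohort [1–3]. The first question in planning such a study is how many subjects must be measured.

The usual answer comes from an asymptotic variance. Wang et al. [4] and Yang and Ding [5] showed how phase-1 data reduce the variance of an estimated average treatment effect (ATE). Harada and Taguri [6] obtained the efficiency bound and the corresponding Neyman allocation for propensity-score-weighted average treatment effects (WATEs). They asked how far phase-1 information can improve precision, and their simulations found large gains mainly when the outcome was available at phase 1.

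Their bound leaves the most favorable case unresolved. A small subsample can approach the precision of the cohort only if the phase-2 term of the bound is nearly degenerate, and then a first-order approximation is unreliable. If the costly covariate is irrelevant, the bound suggests that almost no measurements are needed. Yet the study must exclude both weak confounding in all strata and strong confounding in a few. This paper finds the cost of doing so when the covariates are categorical.

Several lines of work are closely related. Optimal, multiwave, and dependent designs are analyzed through first-order asymptotics in Refs. [7–10]. Omitted-variable bias is known to be of second order in the strength of the omitted variable [11].

The closest sample-complexity result known to us is that of Lee and Valiant [12]. They found the optimal adaptive cost of estimating the proportions of two classes of coins separated by a known gap. Our problem has no gap, so all strengths must be handled together. Spreading effort over dyadic scales is a familiar device in property testing, where it is attributed to Levin [13, 14]. Logarithmic costs of adaptation also arise in the search for a biased coin [15].

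Our estimator uses the randomized multilevel debiasing of Refs. [16, 17]. Data-dependent inner sample sizes and continuation probabilities have been used in nested simulation [18, 19].

We make the following contributions, under the assumptions of Section 2.

1. We prove a lower bound on the expected phase-2 sample size that holds for every sequential design. It contains a logarithmic factor that first-order theory does not detect.
2. We construct a procedure that attains the bound without knowing the strength of the confounder. Its guarantee relative to the full-cohort analysis holds for every fixed cohort, with no distributional assumptions.
3. We show that prespecified Poisson sampling pays at least $\sqrt K$ where the optimal design pays $\log K$. We also show that the saving disappears if the outcome is not recorded at phase 1.
4. We give two extensions. The first finds the root-$n$ sample size up to a logarithm for as many as $n^{1-\beta}$ strata, assuming a smooth weight and no very rare cells. The second removes the nuisance-rate condition from the double machine learning estimator of Ref. [6] when the cohort is large enough relative to $K$.

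## 2 Preliminaries

### 2.1 Weighted Treatment Effects under Two-Phase Sampling

Let $Z_i=(A_i,V_i,W_i,Y_i)$, $i=1,\ldots,n$, be independent with law $P$. The treatment $A$ is binary and $Y\in[0,1]$. The inexpensive covariate $V$ takes values in $\{1,\ldots,K\}$, and the costly covariate $W$ takes at most $L\ge2$ values. We call the levels of $V$ *strata* and the levels of $X=(V,W)$ *cells*. Phase 1 records $S=(A,V,Y)$.

Write $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=E(Y\mid A=a,X=x)$. Under consistency and conditional unconfoundedness, the WATE is

$$
\tau_h=C_h^{-1}E[h\{\pi(X)\}\{\mu_1(X)-\mu_0(X)\}],\qquad C_h=E[h\{\pi(X)\}].
$$

We assume that $h:[0,1]\to[0,\infty)$ is twice continuously differentiable and that $h(1/2)>0$. This covers the ATE, the effects on the treated and untreated, and the overlap effect.

Fix $0<c_0<\min\{1/2,h(1/2)\}$. The model $\mathcal P_K$ consists of all laws with $c_0\le\pi(X)\le1-c_0$ and $C_h\ge c_0$. Cell probabilities may be arbitrarily small.

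Put $\xi=(A,AY,(1-A)Y)^\top$ and $\theta(x)=E(\xi\mid X=x)$. With $|\cdot|$ the Euclidean norm, define the *strength* of the costly covariate as

$$
r(P)=E\,|\theta(X)-E(\xi\mid V)|^2\in[0,1].
$$

It is zero exactly when $\pi$, $\mu_0$, and $\mu_1$ do not depend on $W$.

### 2.2 Sequential Designs

A *procedure* observes $S_1,\ldots,S_n$, measures $W$ on subjects chosen one at a time, stops, and returns an estimate $\hat\tau$. Each decision may depend on everything observed so far and on external randomization. Let $m$ be the number of distinct subjects measured. Poisson, stratified, outcome-dependent, and multiwave designs are all special cases.

**Definition 1 (Honest procedure).** Fix $\alpha\in(0,1/4]$. A procedure is *$\varepsilon$-honest* if

$$
P(|\hat\tau-\tau_h|\le\varepsilon)\ge1-\alpha\qquad\text{for every }P\in\mathcal P_K.\tag{1}
$$

Thus the interval $\hat\tau\pm\varepsilon$ must be valid whatever the strength, while the sample size may adapt to the strength. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(h,c_0,L,\alpha)$ and may change from line to line.

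### 2.3 First-Order Theory

For $u\in[0,1]^3$ with $c_0/2\le u_1\le1-c_0/2$, let

$$
f_N(u)=h(u_1)\left(\frac{u_2}{u_1}-\frac{u_3}{1-u_1}\right),\qquad f_D(u)=h(u_1).
$$

Extend both to compactly supported functions on $\mathbb R^3$ that are as smooth as $h$. Then $\tau_h=Ef_N\{\theta(X)\}/Ef_D\{\theta(X)\}$. For a working function $\tilde\theta$ with values in $[0,1]^3$, define

$$
\psi_f(Z;\tilde\theta)=f\{\tilde\theta(X)\}+\nabla f\{\tilde\theta(X)\}^\top\{\xi-\tilde\theta(X)\}.
$$

We abbreviate the subscripts $f_N,f_D$ to $N,D$. The functions $\psi_N$ and $\psi_D$ are the numerator and denominator of the doubly robust estimating function in Ref. [6]. The full-data efficient influence function is

$$
\phi_F=C_h^{-1}\{\psi_N(Z;\theta)-\tau_h\psi_D(Z;\theta)\}.
$$

Under Poisson sampling with probability $q(S)$ and selection indicator $\delta$, the efficient influence function is $\phi^{\rm eff}=(\delta/q)\phi_F+(1-\delta/q)E(\phi_F\mid S)$ [6]. Its variance is

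$$
\operatorname{Var}(\phi_F)+E[\{q(S)^{-1}-1\}\operatorname{Var}(\phi_F\mid S)].
$$

The function $\psi_f$ is Lipschitz in $\tilde\theta(X)$, and it depends only on $S$ when $\tilde\theta(X)=E(\xi\mid V)$. Hence $E\operatorname{Var}(\phi_F\mid S)\le Cr(P)$. First-order theory therefore suggests that order $r/\varepsilon^2$ measurements suffice.

## 3 Phase-2 Sample-Size Bound

Define

$$
b(K,r,\varepsilon)=\frac{\rho}{\varepsilon^2}\log(e+\kappa),\qquad
\rho=r+\varepsilon,\qquad
\kappa=\min\left\{\frac1\rho,\frac{K\varepsilon^2}{\rho^2}\right\}.
$$

**Theorem 1.** *There are constants $c,C,\varepsilon_0>0$ such that the following hold for all $n,K\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Every $\varepsilon$-honest procedure satisfies, for every $r\in[0,1]$,*

$$
\sup_{P\in\mathcal P_K:\ r(P)\le r}E_P\,m\ \ge\ c\,b(K,r,\varepsilon).
$$

*(b) If $\varepsilon\ge C(n^{-1/2}+K/n)$, there is an $\varepsilon$-honest procedure with*

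$$
E_P\,m\ \le\ C\,b\{K,r(P),\varepsilon\}\qquad\text{for every }P\in\mathcal P_K.
$$

The bound has three components. The term $r/\varepsilon^2$ is the first-order cost. The term $1/\varepsilon$ arises because effects of size $\sqrt\varepsilon$ on both treatment and outcome create a bias of order $\varepsilon$, and detecting them takes order $1/\varepsilon$ measurements.

The logarithm counts the ways in which confounding can be spread across strata. Effects of size $t$ in a fraction $\rho/t^2$ of the strata have the same total strength for every $t$. Part (a) shows that each dyadic range of $t$ must be paid for separately, even by a fully adaptive design.

When $K\le\sqrt n$ and $\varepsilon$ is a large enough constant multiple of $n^{-1/2}$, the optimal sample size is of order

$$
(nr+\sqrt n)\,\log\left\{e+\frac{K}{(1+\sqrt n\,r)^2}\right\}.\tag{2}
$$

Phase-1 information can therefore reduce the number of measurements from order $n$ to about $\sqrt n$, and no further.

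The next result shows that this reduction depends on both the design and the phase-1 outcome. Let $P_0$ be the law under which $V$ is uniform and $A,Y,W$ are fair binary variables, all four being independent. Then $r(P_0)=0$.

**Proposition 1.** *Let $0<\varepsilon\le\varepsilon_0$.*

*(a) There is a constant $C$ with the following property. If an estimator based on Poisson sampling with a prespecified $q(S)$ satisfies (1), even only for the laws with $r(P)\le C\varepsilon$, then $E_{P_0}m\ge c\sqrt K/\varepsilon$.*

*(b) If phase 1 records only $(A,V)$ and a measurement reveals $(W,Y)$, then every $\varepsilon$-honest procedure has $E_{P_0}m\ge c/\varepsilon^2$.*

**Table 1.** Order of the sample size needed at $P_0$ for root-$n$ accuracy when $K\le\sqrt n$.

| Phase-1 variables | Design | Expected measurements |
|---|---|---|
| $(A,V)$ | Any | At least $n$ |
| $(A,V,Y)$ | Prespecified Poisson | At least $\sqrt{nK}$ |
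| $(A,V,Y)$ | Optimal sequential | $\sqrt n\log(e+K)$ |

All proofs are given in Appendix A.

## 4 Estimation

We start from the estimate that ignores $W$ and use phase 2 only to estimate the correction. In Sections 4.1–4.3 the cohort is fixed, and all randomness comes from the procedure.

### 4.1 Decomposition of the Full-Cohort Estimate

Let $n_v$ and $n_x$ be the stratum and cell sizes, and put $p_x=n_x/n$. Let $\bar\xi_v$ and $\bar\theta(x)$ be the cohort means of $\xi$ in stratum $v$ and in a nonempty cell $x$. Write $E_n$ for the cohort average.

If $W$ were known for everyone, the stratified estimate of $\tau_h$ would be $T_N/T_D$, where $T_f=\sum_xp_xf\{\bar\theta(x)\}$. For a working function $\tilde\theta$, put

$$
z_x=\bar\theta(x)-\tilde\theta(x),\qquad
G_x(z)=f\{\tilde\theta(x)+z\}-f\{\tilde\theta(x)\}-\nabla f\{\tilde\theta(x)\}^\top z .
$$

Averaging $\psi_f$ within cells gives the exact identity

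$$
T_f=E_n\psi_f(Z;\tilde\theta)+B_f,\qquad B_f=\sum_xp_xG_x(z_x).\tag{3}
$$

Let $R=\sum_xp_x|z_x|^2$, so that $|B_f|\le CR$.

Our default choice is $\tilde\theta(v,w)=\bar\xi_v$. The first term of (3) then equals $E_nf(\bar\xi_V)$ and is known from phase 1. For this choice, $R$ is the cohort analogue of $r(P)$.

### 4.2 Estimation within a Cell

A *draw* from the cell $x=(v,w)$ is made by picking members of stratum $v$ uniformly with replacement until one has $W=w$. The draw is the value of $\xi-\tilde\theta(x)$ for that member. It has mean $z_x$ and takes $n_v/n_x$ picks on average.

Fix a cell and drop the subscript $x$. Every sample mean below uses fresh independent draws.

Following Ref. [17], we first estimate $G(z)$ without bias. Choose $\nu$ with $P(\nu=d)=2\cdot3^{-d}$ for $d\ge1$. Let $\bar U$ be a mean of $N$ draws, and let $\bar U'$ and $\bar U''$ be means of $2^{\nu-1}N$ draws each. Set

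$$
\Gamma_N=G(\bar U)+\frac{3^\nu}{2}\left\{G\left(\frac{\bar U'+\bar U''}2\right)-\frac{G(\bar U')+G(\bar U'')}2\right\}.
$$

The noise in $\Gamma_N$ does not vanish at $z=0$, which is too costly when many cells receive few draws. The following rule suppresses that noise.

**Definition 2 (Screened cell estimator).** Given integers $N\ge1$ and $J\ge0$, draw $\omega$ uniformly on $(0,1)$ and set $\ell=0$. For $j=0,1,\ldots,J$, perform these steps in order.

1. Compute a mean $\bar U_j$ of $2^jN$ draws and put $Q_j=2^jN|\bar U_j|^2$.
2. If $Q_j\le24$, set $\ell=j$.
3. If $\omega>2^{-\ell}$, stop and return $\hat G=0$.
4. If $Q_j>24(J-j+1)$ or $j=J$, stop and return $\hat G=2^\ell\,\Gamma_{2^jN}$.

Cells that show no signal are dropped at random, and the retained cells are reweighted. A cell that shows a signal is followed until the signal disappears or is confirmed. Confirmation is strictest at the early levels, where a false signal would add the most variance.

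### 4.3 Sequentially Corrected Estimator

**Definition 3 (Sequential correction).** Fix $\varepsilon\in(0,1]$. For $\rho\ge\varepsilon$, let $M=\lceil\rho/\varepsilon^2\rceil$, and let $J$ be the least nonnegative integer with $2^J\ge\min\{1/\rho,KL\varepsilon^2/\rho^2\}$.

A *run with parameter $\rho$* picks $M$ cohort members uniformly with replacement and measures them. Let $M_x$ be the number that fall in cell $x$. For each cell with $M_x\ge1$, the run independently computes $\hat G_x$ by Definition 2 with $N=M_x$. It returns $\sum_x(M_x/M)\hat G_x$.

The correction consists of two runs.

1. Make a run with $\rho=\varepsilon$ and with $|z|^2$ in place of $G_x(z)$. Call the result $\hat R$.
2. Make a fresh run with $\rho=\varepsilon+\max(\hat R,0)$. Call the result $\hat B_f$.

**Proposition 2.** *For every cohort, every $\tilde\theta$ with values in $[0,1]^3$, and every $f$ with bounded continuous second derivatives,*

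$$
E\hat B_f=B_f,\qquad \operatorname{Var}(\hat B_f)\le C\varepsilon^2,\qquad E\,m\le CL\,b(KL,R,\varepsilon).
$$

*Here $C$ depends only on the bound on the second derivatives.*

With the default working function, our estimator is

$$
\hat\tau_h=\frac{\hat T_N}{\max(\hat T_D,c_0/2)},\qquad \hat T_f=E_nf(\bar\xi_V)+\hat B_f.\tag{4}
$$

It attains Theorem 1(b) when Definition 3 is applied with a small constant multiple of $\varepsilon$.

**Remark 1.** Suppose $Y$ is binary. Let $\mathrm{LR}$ be the likelihood-ratio statistic that the full cohort would give for independence of $W$ and $(A,Y)$ given $V$. Pinsker's inequality in each cell gives $nR\le3\,\mathrm{LR}/4$. For $n\ge2$, the full-cohort numerator and denominator can therefore be reproduced with standard error $O(n^{-1/2})$ from at most $CL(\mathrm{LR}+\sqrt n)\log n$ expected measurements.

### 4.4 Full-Cohort Efficiency and Variance Estimation

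A slightly larger sample recovers the full-data efficiency bound, including its constant.

**Proposition 3.** *Let $K=o(\sqrt n)$, and let $\eta_n\to0$ arbitrarily slowly. Compute (4) with $\varepsilon=\eta_nn^{-1/2}$. Uniformly over $\mathcal P_K$,*

$$
\hat\tau_h-\tau_h=E_n\phi_F+o_p(n^{-1/2}),
$$

*and $E_P\,m$ is at most $C\eta_n^{-2}$ times (2), evaluated at $r=r(P)$. Moreover, $\operatorname{Var}(\phi_F)$ can be estimated consistently with $O(\sqrt n)$ further expected measurements.*

If $\operatorname{Var}(\phi_F)$ is bounded away from zero, the resulting Wald interval is asymptotically valid and has the same first-order length as the full-cohort interval. Its validity does not require $r(P)$ to be small.

## 5 Further Methodological Considerations

### 5.1 Many Strata and the Jackknife

When $K$ exceeds $\sqrt n$, the bias of the full-cohort stratified estimate may exceed its standard error. Harada and Taguri [6] used a grouped jackknife to reduce finite-sample bias. A higher-order version of that correction extends our result to much finer stratifications.

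**Proposition 4.** *Suppose $h$ is infinitely differentiable and $K\le n^{1-\beta}$ for a fixed $\beta>0$. Restrict the model, also in (1), to laws whose cell probabilities are either zero or at least $c_0/K$. Let $\varepsilon=C'n^{-1/2}$, with $C'$ a sufficiently large constant. For large $n$, there is an $\varepsilon$-honest procedure with*

$$
E_P\,m\le C\{nr(P)+\sqrt n+K\}\log n\qquad\text{for every }P.
$$

*Every $\varepsilon$-honest procedure satisfies, for all $r\in[0,1]$,*

$$
\sup_{r(P)\le r}E_P\,m\ge c\,(nr+\sqrt n+K).
$$

*The constants may also depend on $\beta$ and $C'$.*

### 5.2 Double Machine Learning without a Rate Condition

Proposition 2 allows any working function. If $\tilde\theta$ comes from a fitted model, $B_f$ is the second-order remainder of the doubly robust estimating function. Double machine learning assumes that this remainder is negligible [6, 20]. Under ordinary random sampling, such an assumption is unavoidable for the ATE without further structure [21]. Sequential sampling lets us estimate the remainder instead.

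Draw a Poisson sample with probabilities $q(S)$ and expected size $m_0=nEq(S)$. Given working projections $\tilde g_f(S)$, add the correction to the enriched doubly robust numerator and denominator of Ref. [6]:

$$
\tilde T_f=E_n\left[\frac{\delta}{q(S)}\psi_f(Z;\tilde\theta)+\left\{1-\frac{\delta}{q(S)}\right\}\tilde g_f(S)\right]+\hat B_f .
$$

**Proposition 5.** *Consider a sequence of laws in $\mathcal P_K$ with $m_0\to\infty$, $q\ge cm_0/n$, and $K=o(n/\sqrt{m_0})$. Let $\tilde\theta,\tilde g_N,\tilde g_D$ be nonrandom, as they are conditionally on an independent training sample. Assume that their $L_2$ distances from $\theta$, $E\{\psi_N(Z;\theta)\mid S\}$, and $E\{\psi_D(Z;\theta)\mid S\}$ tend to zero, at any rate.*

*If $\varepsilon=\eta_nm_0^{-1/2}$ with $\eta_n\to0$ slowly enough, then the correction uses $o(m_0)$ expected measurements, and*

$$
\tilde T_N/\tilde T_D-\tau_h=E_n\phi^{\rm eff}+o_p(m_0^{-1/2}).
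$$

Here $K$ may be much larger than $m_0$. In that case the additional measurements are essential. To see this, take an accuracy $\varepsilon'$ with $m_0^{-1/2}\ll\varepsilon'\ll\min(1,\sqrt K/m_0)$ in Proposition 1(a). The nuisance functions of $P_0$ are consistent for all the laws used in its proof. Nevertheless, no estimator based on the Poisson sample alone achieves accuracy $\varepsilon'$ over those laws.

## 6 Discussion

For categorical covariates, we have found the order of the phase-2 sample size needed for honest estimation of a WATE. Recording the outcome at phase 1 can change that order from $n$ to nearly $\sqrt n$. Our procedure obtains this saving while picking subjects uniformly within each stratum. Oversampling particular outcome values can thus improve only the constant in the worst-case bound, whereas deciding adaptively which strata to revisit improves its dependence on $K$.

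The results have several limits. The constants are not optimized, and we have not studied finite-sample performance numerically. The lower bound is a worst case at each strength, so Neyman allocation may do better at particular laws. The dependence on $L$ in Proposition 2 is explicit but is not claimed to be sharp, and Proposition 4 leaves a logarithmic gap.

Continuous covariates can be grouped into cells. By Taylor's theorem, grouping changes the numerator and denominator of the target by at most a constant times the average within-cell variance of $\theta(X)$. The sharp strength-dependent sample size for a continuous costly covariate is not determined here.

## Appendix A Proofs and Derivations

### A.1 Reduction to Testing

The *transcript* of a procedure consists of the phase-1 data, the external randomization, and the measured values. In the lower bounds we may assume that no subject is measured twice.

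**Lemma 1.** *Let $\Pi,\Pi'$ be finitely supported priors on the model. Suppose that:*

*(i) $\Pi\{r(P)\le r\}\ge7/8$;*

*(ii) for some $\tau^*$, both $\Pi(\tau_h>\tau^*+\varepsilon)$ and $\Pi'(\tau_h<\tau^*-\varepsilon)$ are at least $0.99$;*

*(iii) for every $B$ and every procedure making at most $B$ measurements, the mixture laws of the transcript satisfy $\mathrm{KL}(\mathbb P_\Pi\|\mathbb P_{\Pi'})\le\iota B$.*

*Then every $\varepsilon$-honest procedure has $E_P\,m\ge c/\iota$ for some $P$ in the support of $\Pi$ with $r(P)\le r$.*

*Proof.* Let $m^*$ be the largest value of $E_P\,m$ among these laws, and put $B=\lfloor100m^*\rfloor$. Abort the procedure if it requests more than $B$ measurements. Decide for $\Pi'$ if it is aborted or if $\hat\tau\le\tau^*$.

By Markov's inequality and honesty, the error probability is at most $1/8+0.02+\alpha$ under $\Pi$. Under $\Pi'$ it is at most $0.01+\alpha$. The sum is below $2/3$, so the total variation distance is at least $1/3$. Pinsker's inequality gives $\iota B\ge2/9$. ∎

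We use the following family of laws. Choose $t_0\in(0,1/2]$ so that $[1/2-t_0/4,1/2+t_0/4]$ lies in $[c_0,1-c_0]$ and $h\ge c_0$ on it. For $\mathbf u\in[-t_0,t_0]^K$, let $P_{\mathbf u}$ have the phase-1 distribution of $P_0$, and let

$$
P_{\mathbf u}(W=w\mid S)=\frac{1+u_V\,s\,w}{2},\qquad s=A+Y-1,\quad w\in\{-1,1\}.
$$

Every cell has probability $1/(2K)$. In a stratum with $u_v=t$, Bayes' rule gives

$$
\pi=\frac{2+tw}4,\qquad \mu_1=\frac{1+tw}{2+tw},\qquad \mu_0=\frac1{2-tw},\qquad \mu_1-\mu_0=-\frac{t^2}{4-t^2}.
$$

Put $\bar h(t)=\{h(1/2+t/4)+h(1/2-t/4)\}/2$. Then $P_{\mathbf u}\in\mathcal P_K$, and

$$
r(P_{\mathbf u})=\frac1{8K}\sum_vu_v^2,\qquad
\tau_h(P_{\mathbf u})=-\frac{K^{-1}\sum_v\bar h(u_v)\,u_v^2/(4-u_v^2)}{K^{-1}\sum_v\bar h(u_v)}.\tag{5}
$$

### A.2 Proof of Theorem 1(a)

Let $0<t_1\le t_0$ and $t_j=2^{1-j}t_1$ for $j=1,\ldots,J$. For $0\le\gamma\le t_J^2/4$, let $\Pi_\gamma$ make the coordinates $u_v$ independent, with

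$$
\Pi_\gamma(u_v=t_j)=\gamma t_j^{-2},\qquad j=1,\ldots,J,
$$

and the remaining mass at zero. The nonzero values have total mass at most $1/3$. Write $\mathbb P_\gamma$ for the mixture law of the transcript.

The key fact is that the following bound has no factor depending on the number of scales $J$. The reduction to a single stratum in its proof is in the spirit of the decomposition lemma of Ref. [12].

**Lemma 2.** *If $0\le\gamma<\gamma'\le t_J^2/4$ and at most $B$ measurements are made, then*

$$
\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_{\gamma'})\le C\,\frac{(\gamma'-\gamma)^2}{\gamma'}\,B
$$

*for a universal constant $C$.*

*Proof.* Consider the subjects of stratum $v$ among the first $i$ subjects measured. Let $F_{v,i}(t)$ be the product of $1+tsW$ over them, and let $H_{v,i}$ be the sum of $sW$. We omit $i$ for final values. Let $m_v$ be the number measured in stratum $v$.

The density of $\mathbb P_\gamma$ with respect to $\mathbb P_0$ is

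$$
\prod_v(1+\gamma\Lambda_v),\qquad \Lambda_v=\sum_jt_j^{-2}\{F_v(t_j)-1\}.
$$

Both $\gamma\Lambda_v$ and $\gamma'\Lambda_v$ are at least $-1/2$.

Let $\mathbb Q_v$ be the transcript law when $u_v=0$ and the other coordinates follow $\Pi_\gamma$. Then $d\mathbb P_\gamma/d\mathbb Q_v=1+\gamma\Lambda_v$. Under $\mathbb Q_v$, both $F_{v,i}(t)$ and $H_{v,i}$ are martingales in $i$, so $E_{\mathbb Q_v}\Lambda_v=0$. The inequality $x\log(x/y)\le x-y+(x-y)^2/y$ now gives

$$
\mathrm{KL}(\mathbb P_\gamma\|\mathbb P_{\gamma'})\le(\gamma'-\gamma)^2\sum_vE_{\mathbb Q_v}\frac{\Lambda_v^2}{1+\gamma'\Lambda_v}.\tag{6}
$$

Fix $v$ and work under $\mathbb Q_v$. Let $\mathcal E_j$ be the event that $F_{v,i}(t_j)\ge2$ for some $i$. Let $\sigma_j$ be the first such step, or the final step if there is none. Then $F_{v,\sigma_j}(t_j)\le4$. Write $\Lambda_v=\Lambda'+\Lambda''$, where

$$
\Lambda'=\sum_jt_j^{-2}\{F_{v,\sigma_j}(t_j)-1\}.
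$$

The fraction in (6) is at most $\min(2\Lambda_v^2,|\Lambda_v|/\gamma')$. Considering which of $|\Lambda'|$ and $|\Lambda''|$ is larger, we obtain

$$
\frac{\Lambda_v^2}{1+\gamma'\Lambda_v}\le8\Lambda'^2+\frac{2|\Lambda''|}{\gamma'}.\tag{7}
$$

For the first term, orthogonality of martingale increments gives $E\{F_{v,\sigma_j}(t_j)-1\}^2\le4t_j^2Em_v$. By Minkowski's inequality,

$$
E\Lambda'^2\le4\Big(\sum_jt_j^{-1}\Big)^2Em_v\le16\,t_J^{-2}Em_v\le\frac{4Em_v}{\gamma'}.
$$

For the second term, the difference $F_v(t_j)-F_{v,\sigma_j}(t_j)$ vanishes outside $\mathcal E_j$. By nonnegativity and optional stopping,

$$
E|F_v(t_j)-F_{v,\sigma_j}(t_j)|\le2E\{F_{v,\sigma_j}(t_j)1_{\mathcal E_j}\}\le8\,\mathbb Q_v(\mathcal E_j).
$$

Put $H^*=\max_i|H_{v,i}|$. Since $\log F_{v,i}(t)\le tH_{v,i}$, the event $\mathcal E_j$ implies $t_j^{-1}\le H^*/\log2$. Summing a geometric series gives $\sum_jt_j^{-2}1_{\mathcal E_j}\le3H^{*2}$. Doob's inequality gives $EH^{*2}\le4Em_v$. Hence $E|\Lambda''|\le96\,Em_v$.

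By (7), the $v$th expectation in (6) is at most $224\,E_{\mathbb Q_v}m_v/\gamma'$. Finally, $E_{\mathbb Q_v}m_v\le2E_{\mathbb P_\gamma}m_v$ and $\sum_vm_v\le B$. ∎

We now prove Theorem 1(a). Let $C_1\ge1$ be a constant chosen below, and put

$$
\lambda=r+C_1\varepsilon\in[\rho,C_1\rho],\qquad t_1^2=\min(t_0^2,K\varepsilon^2/\rho).
$$

Note that $t_1^2\ge t_0^2\rho\kappa$.

**Case 1: $t_1^2\ge4\lambda$.** Let $J\ge1$ be the largest integer with $t_J^2\ge4\lambda$. Then $4^J>t_0^2\kappa/(4C_1)$, so $J\ge c\log(e+\kappa)$. Take $\gamma=r/J$ and $\gamma'=\lambda/J$. We verify the conditions of Lemma 1 for $\Pi_\gamma$ and $\Pi_{\gamma'}$.

Under $\Pi_\gamma$, the mean of $r(P_{\mathbf u})$ is $r/8$. Condition (i) follows from Markov's inequality.

The numerator and denominator of the fraction for $\tau_h$ in (5) have prior means $\gamma a$ and $\bar h(0)+\gamma a'$. Here $a=\sum_j\bar h(t_j)/(4-t_j^2)\ge c_0J/4$, and $a'$ does not depend on $\gamma$. The mean denominator lies between $c_0$ and $\max h$. With $\tau_\gamma=-\gamma a/\{\bar h(0)+\gamma a'\}$, we have

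$$
\tau_\gamma-\tau_{\gamma'}=\frac{a\,\bar h(0)(\gamma'-\gamma)}{\{\bar h(0)+\gamma a'\}\{\bar h(0)+\gamma'a'\}}\ge c\,C_1\varepsilon .
$$

Because $\bar h$ is even and twice continuously differentiable, each summand in (5) differs from its value at zero by at most $Cu_v^2$. Under either prior, the mean squared deviation of $\tau_h$ from the corresponding $\tau_\gamma$ or $\tau_{\gamma'}$ is therefore at most

$$
\frac{C\gamma'}K\sum_jt_j^2\le\frac{C\lambda t_1^2}K\le C\,C_1\varepsilon^2 .
$$

The constants $c,C$ in the last two displays do not depend on $C_1$. For large $C_1$, Chebyshev's inequality gives (ii) with $\tau^*=(\tau_\gamma+\tau_{\gamma'})/2$.

Lemma 2 gives (iii) with $\iota=C\varepsilon^2/(J\rho)$. Lemma 1 then yields the lower bound $cJ\rho/\varepsilon^2\ge c\,b(K,r,\varepsilon)$.

**Case 2: $t_1^2<4\lambda$.** Now $\kappa\le4C_1/t_0^2$, so it suffices to prove the bound $c\rho/\varepsilon^2$. Compare the constant vectors $u_v\equiv t$ and $u_v\equiv t'$, where $t,t'\ge0$ and

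$$
t^2=\min(r,t_0^2/2),\qquad t'^2=t^2+12\varepsilon .
$$

Both are admissible if $\varepsilon_0\le t_0^2/24$. By (5), the first has strength at most $r$, and the two targets differ by at least $3\varepsilon$. Each measurement contributes at most $C(t'-t)^2\le C\varepsilon^2/\rho$ to the divergence. Lemma 1 completes the proof. ∎

### A.3 Proof of Proposition 1

We use the classical random-sign construction [22]. Let $\mathcal V$ be a set of at least $K/2$ strata. Let $\Pi'$ assign independent fair signs to $u_v=\pm t$ for $v\in\mathcal V$, and set $u_v=0$ elsewhere. By (5), taking $t^2=C\varepsilon$ with $C$ large ensures $\tau_h\le-3\varepsilon$. We have $t\le t_0$ for small $\varepsilon_0$. These laws have strength at most $C\varepsilon$, whereas $\tau_h(P_0)=0$.

Let $H_v^{(k)}$ be the sum of $sW$ over the first $k$ measurements in stratum $v\in\mathcal V$. Under the mixture, the posterior odds of $u_v=t$ against $u_v=-t$ are $\{(1+t)/(1-t)\}^{H_v^{(k)}}$. The conditional mean of the next $W$ in that stratum is therefore

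$$
st\,\tanh\{H_v^{(k)}\operatorname{artanh}t\},
$$

which has absolute value at most $\min(t,2t^2|H_v^{(k)}|)$. The divergence of a fair sign from a sign with mean $y$ is at most $y^2$ when $|y|\le1/2$. For any procedure, the chain rule gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{\Pi'})\le4t^4\sum_{v\in\mathcal V}E_{P_0}\sum_{k<m_v}\{H_v^{(k)}\}^2.\tag{8}
$$

For (a), let $\bar m=E_{P_0}m$ and $\mathcal V=\{v:Em_v\le2\bar m/K\}$. This set contains at least $K/2$ strata. Selection does not depend on the measured values, and $m_v$ is binomial. Each expectation in (8) is thus at most

$$
E\{m_v(m_v-1)\}/2\le2\bar m^2/K^2 .
$$

The divergence is at most $C\varepsilon^2\bar m^2/K$. The assumed accuracy forces a total variation distance of at least $1-2\alpha\ge1/2$. Pinsker's inequality gives $\bar m\ge c\sqrt K/\varepsilon$.

For (b), compare $P_0$ with the law obtained by changing $P(Y=1\mid A=1,X)$ to $1/2-3\varepsilon$. The distribution of $(A,V)$ is unchanged, and the target changes by $3\varepsilon$. Each measurement contributes at most $C\varepsilon^2$ to the divergence, so Lemma 1 applies. ∎

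### A.4 Proof of Proposition 2

We first record two properties of $b$. For $r,r'\ge0$ and $0<\eta\le1$,

$$
b(K,r',\varepsilon)\le\left(2+\frac{r'+\varepsilon}{r+\varepsilon}\right)b(K,r,\varepsilon),\qquad
b(K,r,\eta\varepsilon)\le2\eta^{-2}b(K,r,\varepsilon).\tag{9}
$$

To see this, put $\chi(\rho)=\rho\log\{e+\min(1/\rho,a/\rho^2)\}$ for $a>0$. For $y\ge1$ we have $\chi(y\rho)\le y\chi(\rho)$ and

$$
\chi(\rho)\le y^{-1}(1+2\log y)\chi(y\rho)\le2\chi(y\rho).
$$

These inequalities and monotonicity in $a$ give (9).

In the next two lemmas, $G(0)=0$, $\nabla G(0)=0$, and $\nabla^2G$ is bounded. Thus $|G(z)|\le C|z|^2$ and $|\nabla G(z)|\le C|z|$.

**Lemma 3.** *The estimator $\Gamma_N$ has mean $G(z)$ and variance at most $C(|z|^2/N+1/N^2)$. It uses $5N$ draws on average.*

*Proof.* The expected number of draws is $N+\sum_{d\ge1}2\cdot3^{-d}2^dN=5N$.

Let $\Delta_d$ be the expression in braces in the definition of $\Gamma_N$ when $\nu=d$. Its linear terms cancel, so $|\Delta_d|\le C|\bar U'-\bar U''|^2$ and $E\Delta_d^2\le C4^{-d}N^{-2}$. The correction term therefore has second moment at most $C\sum_d(3/4)^dN^{-2}$. Its mean is the telescoping sum $\sum_dE\Delta_d=G(z)-EG(\bar U)$, which proves unbiasedness.

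Taylor's theorem gives

$$
E\{G(\bar U)-G(z)\}^2\le C\big(|z|^2E|\bar U-z|^2+E|\bar U-z|^4\big)\le C(|z|^2/N+1/N^2).
$$

The variance bound follows. ∎

**Lemma 4.** *The estimator of Definition 2 satisfies*

$$
E\hat G=G(z),\qquad \operatorname{Var}(\hat G)\le C\left(\frac{|z|^2}N+\frac{2^{-J}}{N^2}\right).
$$

*For every $z$, it uses at most $CN(J+1)$ draws on average.*

*Proof.* Imagine that all the independent statistics $Q_j$ have been generated, and put $\zeta=N|z|^2$. Each coordinate of a draw lies in an interval of length one. Hoeffding's inequality therefore gives $P(2^jN|\bar U_j-z|^2\ge y)\le6e^{-2y/3}$. By the triangle inequality, for $k\ge1$,

$$
2^j\zeta\le6\quad\Longrightarrow\quad P(Q_j>24k)\le6e^{-4k}\le4^{-k},\tag{10}
$$

$$
2^j\zeta\ge96k\quad\Longrightarrow\quad P(Q_j\le24k)\le6e^{-2^j\zeta/6}\le\tfrac14.\tag{11}
$$

Let $\ell_j$ be the largest $i\le j$ with $Q_i\le24$, or zero if there is none, and put $\ell_{-1}=0$. Let $\sigma$ be the first $j\le J$ with $Q_j>24(J-j+1)$, or $J$ if there is none. Since $\ell_j$ is nondecreasing,

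$$
\hat G=2^{\ell_\sigma}1\{\omega\le2^{-\ell_\sigma}\}\,\Gamma_{2^\sigma N}.
$$

Its conditional mean given the $Q_j$ is $G(z)$.

*Variance.* Lemma 3 and the inequality $\ell_\sigma\le\sigma$ give

$$
\operatorname{Var}(\hat G)\le C\left(\frac{|z|^2}N+\frac{E2^{-\sigma}}{N^2}\right)+G(z)^2E(2^{\ell_\sigma}-1).
$$

By (10),

$$
E2^{-\sigma}\le2^{-J}+\sum_{j:\,2^j\zeta>6}2^{-j}+\sum_{j<J}2^{-j}4^{-(J-j+1)}\le C(2^{-J}+\zeta).
$$

For $z\ne0$, split the next sum at $2^i\zeta=96$ and apply (11) with $k=1$:

$$
E(2^{\ell_\sigma}-1)\le\sum_{i\ge1}2^iP(Q_i\le24)\le C/\zeta .
$$

The last term of the variance is thus at most $C|z|^4/\zeta=C|z|^2/N$. It vanishes if $z=0$. This proves the variance bound.

*Cost.* Level $j$ is executed exactly when $\sigma\ge j$ and $\omega\le2^{-\ell_{j-1}}$. It costs at most $6\cdot2^jN$ expected draws, including a possible call to $\Gamma$. The expected total is therefore at most

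$$
6N\sum_{j=0}^JE\big[2^{j-\ell_{j-1}}1\{\sigma\ge j\}\big].\tag{12}
$$

Let $j_0$ be the least $j\ge0$ with $2^j\zeta>6$, with $j_0=\infty$ if $\zeta=0$. For $1\le d\le j\le j_0$, the event $j-\ell_{j-1}\ge d$ requires $Q_i>24$ at each of the $d-1$ levels preceding $j$. By (10), it has probability at most $4^{1-d}$. Hence $E2^{j-\ell_{j-1}}\le4$ for all $j\le j_0$, and these terms of the sum in (12) total at most $4(J+1)$.

For $j=j_0+d$ with $d\ge1$, we have $2^{j-\ell_{j-1}}\le2^d\,2^{j_0-\ell_{j_0-1}}$. The event $\sigma\ge j$ implies $Q_i\le24(J+1)$ for all $j_0\le i<j$, and this latter event is independent of $\ell_{j_0-1}$. Let $d_0$ be the least integer with $2^{d_0}\ge16(J+1)$. By (11) with $k=J+1$, the latter event has probability at most $4^{-(d-d_0)_+}$. The remaining terms therefore total at most

$$
4\sum_{d\ge1}2^d4^{-(d-d_0)_+}\le12\cdot2^{d_0}\le C(J+1).
$$

This proves the cost bound. ∎

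Now consider a run with parameter $\rho$. Given the $M$ initial picks, its mean is $\sum_x(M_x/M)G_x(z_x)$, so the run is unbiased. This conditional mean has variance at most $M^{-1}\sum_xp_xG_x(z_x)^2\le CR/M$. At most $\min(M,KL)$ cells are used. Lemma 4 and the choice of $M$ and $J$ bound the total variance by

$$
C\left\{\frac RM+\frac{2^{-J}\min(M,KL)}{M^2}\right\}\le C\varepsilon^2\left(\frac R\rho+1\right).\tag{13}
$$

The number of picks needed for a draw is independent of the value drawn. Since $EM_x=Mn_x/n$, the expected number of picks is at most

$$
M+C(J+1)\sum_{x=(v,w):\,n_x>0}\frac{Mn_x}{n}\,\frac{n_v}{n_x}\le CLM(J+1)\le CL\,b(KL,\rho-\varepsilon,\varepsilon).\tag{14}
$$

For the first run, $E\hat R=R$, and (13) gives $\operatorname{Var}(\hat R)\le C\varepsilon(R+\varepsilon)$. Put $\hat\rho=\varepsilon+\max(\hat R,0)$. Then $E\hat\rho\le C(R+\varepsilon)$. By (9) and (14), the two runs together use at most $CL\,b(KL,R,\varepsilon)$ expected measurements.

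The second run is conditionally unbiased. By (13), it remains to show that $E(R/\hat\rho)\le C$. This is immediate if $R\le\varepsilon$. Otherwise, Chebyshev's inequality gives

$$
E\frac R{\hat\rho}\le2+\frac R\varepsilon\,P(\hat R<R/2)\le2+\frac R\varepsilon\cdot\frac{C\varepsilon(R+\varepsilon)}{R^2}\le C.
$$

This completes the proof. ∎

### A.5 Proof of Theorem 1(b) and Proposition 3

Let $R_0=\sum_xp_x|\bar\theta(x)-\theta(x)|^2$. Given the covariates, each nonempty cell contributes at most $1/n$ to its expectation. Thus $ER_0\le KL/n$. Applying (3) with $\tilde\theta=\theta$ gives

$$
E|T_f-E_n\psi_f(Z;\theta)|\le CK/n.\tag{15}
$$

For the default working function, $\bar\xi_v$ minimizes the weighted squared distance to the cell means in stratum $v$. Replacing it by $E(\xi\mid V=v)$ can only increase $R$. Hence

$$
ER\le2r(P)+2KL/n.\tag{16}
$$

Compute (4) with accuracy $\eta\varepsilon$, where $0<\eta\le1$. The variable $\psi_f(Z;\theta)$ is bounded and has mean $Ef\{\theta(X)\}$. Proposition 2 and (15) give

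$$
E\big|\hat T_f-Ef\{\theta(X)\}\big|\le C(\eta\varepsilon+n^{-1/2}+K/n).
$$

Since $|\tau_h|\le1$, $C_h\ge c_0$, and the denominator in (4) is at least $c_0/2$, the same bound holds for $E|\hat\tau_h-\tau_h|$. Markov's inequality gives honesty if $\eta$ is a small constant and the constant in the hypothesis of Theorem 1(b) is large.

Under that hypothesis, (16) gives $ER\le C\{r(P)+\varepsilon\}$. Also $b(KL,r,\varepsilon)\le(1+\log L)\,b(K,r,\varepsilon)$. Proposition 2 and (9) now give the cost bound in Theorem 1(b).

For Proposition 3, the same cost argument applies with $\varepsilon=n^{-1/2}$ and $\eta=\eta_n$. Proposition 2 and (15) give $\hat T_f=E_n\psi_f(Z;\theta)+o_p(n^{-1/2})$ uniformly. Expanding the ratio gives the stated representation.

To estimate the variance, pick $M=\lceil n^{1/4}\rceil$ cohort members uniformly with replacement. For each, estimate $\theta(X)$ by the mean of $\xi$ over $M$ draws from its cell. As in (14), this takes at most $M+LM^2$ expected picks. The mean squared error of these estimates is $O(1/M+K/n)$.

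Now average $(\psi_N-\hat\tau_h\psi_D)^2$ over the $M$ members, using these estimates, and divide by $\max(\hat T_D,c_0/2)^2$. The result is consistent for $\operatorname{Var}(\phi_F)$ because $\psi_f$ is bounded and Lipschitz in $\tilde\theta(X)$. ∎

### A.6 Proof of Proposition 4

**Upper bound.** Fix an integer $d\ge1/(2\beta)$. Let $T_f^{(N)}$ be $T_f$ computed from the first $N$ subjects. Changing one subject changes $NT_f^{(N)}$ by at most a constant, because $f$ and $\nabla f$ are bounded. The Efron–Stein inequality gives $\operatorname{Var}(T_f^{(N)})\le C/N$.

Consider a cell $x$ with probability $p>0$. Let $\bar y=(\bar y_0,\bar y')$ be the mean, over the $N$ subjects, of the centered vector $p^{-1}1\{X=x\}(1,\xi)-(1,\theta(x))$. The cell contributes $p\,\Phi(\bar y)$ to $T_f^{(N)}$, where

$$
\Phi(y)=(1+y_0)\,f\left\{\frac{\theta(x)+y'}{1+y_0}\right\},
$$

and $\Phi(y)=0$ if $y_0=-1$.

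The function $\Phi$ has uniformly bounded derivatives of each order on $|y|\le1/2$, and $|\Phi(y)|\le C(1+|y|)$ everywhere. It therefore differs from its Taylor polynomial of degree $2d-1$ by at most $C|y|^{2d}$ for all $y$. When $Np\ge1$, Rosenthal's inequality gives $E|\bar y|^{2d}\le C(Np)^{-d}$.

The expectation of the Taylor polynomial is a polynomial in $1/N$ of degree at most $2d-2$, with constant term $f\{\theta(x)\}$. Summing over cells and using $p\ge c_0/K$, we obtain for $N\ge K/c_0$

$$
ET_f^{(N)}=Ef\{\theta(X)\}+\sum_{i=1}^{2d-2}a_iN^{-i}+O\{(K/N)^d\},
$$

where the $a_i$ do not depend on $N$.

Put $N_k=k\lfloor n/(2d)\rfloor$ for $k=1,\ldots,2d-1$. Solve the Vandermonde system $\sum_kw_k=1$ and $\sum_kw_kk^{-i}=0$ for $1\le i\le2d-2$. Then $\sum_kw_kT_f^{(N_k)}$ has variance $O(1/n)$ and bias $O\{(K/n)^d\}=O(n^{-1/2})$.

Estimate each $T_f^{(N_k)}$ by Proposition 2 with accuracy $n^{-1/2}$, combine the estimates with the weights $w_k$, and form the ratio as in (4). Markov's inequality gives honesty for large $C'$. The cost bound follows from (16) and the inequality

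$$
b(KL,R,n^{-1/2})\le(nR+\sqrt n)\log(e+\sqrt n).
$$

**Lower bound.** All the laws $P_{\mathbf u}$ belong to the restricted model. The proof of Theorem 1(a) therefore gives the lower bound $c(nr+\sqrt n)$.

For the term $K$, apply (8) with $\mathcal V=\{1,\ldots,K\}$ to a procedure making at most $B$ measurements. The inner sum is at most $n_v\max_{k\le m_v}\{H_v^{(k)}\}^2$. By Doob's inequality, conditionally on phase 1, the divergence is at most

$$
16t^4\,E\sum_vn_vm_v\le16t^4B\,E\max_vn_v\le C\varepsilon^2B\,n/K .
$$

The last step uses the Chernoff bound $E\max_vn_v\le C(n/K+\log K)$ together with $n/K\ge n^\beta$. Lemma 1 gives $E_{P_0}m\ge cK/(n\varepsilon^2)\ge cK$. The larger of the two lower bounds is at least half their sum. ∎

### A.7 Proof of Proposition 5

For the fitted working function,

$$
ER\le2E|\tilde\theta(X)-\theta(X)|^2+2KL/n\to0 .
$$

Put $\rho_n=ER+m_0^{-1/2}$. By Proposition 2 and (9), the expected cost of the correction is at most $C\eta_n^{-2}m_0\,\rho_n\log(e+1/\rho_n)$. This is $o(m_0)$ if $\eta_n\to0$ slowly enough.

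By (3),

$$
\tilde T_f=T_f+(\hat B_f-B_f)+E_n\left[\left\{\frac\delta{q(S)}-1\right\}\{\psi_f(Z;\tilde\theta)-\tilde g_f(S)\}\right].
$$

By (15) and the condition on $K$, the first term is $E_n\psi_f(Z;\theta)+o_p(m_0^{-1/2})$. The second term is $o_p(m_0^{-1/2})$ by Proposition 2.

In the third term, replace $\tilde\theta$ and $\tilde g_f$ by $\theta$ and $E\{\psi_f(Z;\theta)\mid S\}$. The resulting change has mean zero. Its variance is $o(1/m_0)$, by $L_2$ consistency and the bound $q\ge cm_0/n$. Thus

$$
\tilde T_N-\tau_h\tilde T_D=C_hE_n\phi^{\rm eff}+o_p(m_0^{-1/2}),\qquad \tilde T_D=C_h+o_p(1).
$$

Since $E_n\phi^{\rm eff}=O_p(m_0^{-1/2})$, division gives the result. ∎
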